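# Minimax exponents for detecting modes of the density of regression errors with finite support

Claude

*Autonomous unpublished manuscript*

**Abstract** A second mode in the density of regression residuals suggests a hidden factor, but it may also be produced by the unknown regression and scale functions. We determine how pronounced a mode must be to be detectable. The predictor is uniform on $[0,1]^d$, and the regression and scale functions have Hölder smoothness $\alpha$. The error is independent of the predictor, and under both hypotheses its density has finite support and Hölder smoothness $\beta>1$. Both smoothness indices are known. Measured by the Kolmogorov distance from the laws with at most $M$ modes, the minimax separation rate is
$$n^{-1/2}+n^{-8\alpha/(4\alpha+d)}+n^{-(\beta+1)\alpha/(2\alpha+d)},$$
up to a logarithmic factor in the last term. Hence the rate of an oracle that sees the errors is attainable for $\alpha>d/(2\min(\beta,6))$ and unattainable for $\alpha<d/(2\min(\beta,6))$. For smooth errors the threshold is $d/12$, although the error distribution itself cannot be estimated at the oracle rate below $d/4$. If the error may depend on the predictor, detection at the oracle rate also requires $\alpha\ge d/4$.

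**Keywords and phrases** Dip test · Heteroscedasticity · Minimax testing · Number of modes · Oracle · Residuals

## 1 Introduction

Suppose that we observe $n$ independent copies of a pair $(X,Y)$ satisfying
$$Y=m(X)+\sigma(X)\xi, \tag{1}$$
where the functions $m$ and $\sigma$ and the density $f$ of $\xi$ are unknown. For a univariate predictor and differentiable $m$ and $\sigma$, Efromovich (2005, 2007) showed that a smooth $f$ can be estimated from residuals as accurately as from the errors themselves. The application in the 2007 article is qualitative. In a wastewater experiment the estimated density has two modes, and they are read as two kinds of sludge. This raises a question that a bound on the integrated squared error does not settle: when can the data certify that such a mode belongs to the errors?

For direct observations the question is classical. The dip test of Hartigan and Hartigan (1985) and the lower confidence bound of Donoho (1988) detect an additional mode at Kolmogorov distance of order $n^{-1/2}$. See also Dümbgen and Walther (2008) and Ameijeiras-Alonso et al. (2019), and Schmidt-Hieber et al. (2013) for data blurred by a known law.

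The first two procedures extend to regression whenever the error distribution function can be estimated at the rate $n^{-1/2}$. For sufficiently smooth nuisance functions such estimators are given by Akritas and Van Keilegom (2001), Müller et al. (2009) and Neumeyer and Van Keilegom (2010). That route ends at $\alpha=d/4$. Below this value even a constant error variance cannot be estimated faster than $n^{-4\alpha/(4\alpha+d)}$ (Shen et al., 2020; see Aronow and Lopatto, 2026, for rough designs), and we shall see that the same holds for the distribution function. We know of no earlier minimax result on the modes of regression errors.

We show that modes remain detectable at the rate $n^{-1/2}$ far below this barrier. Over the whole range of smoothness, the term $n^{-4\alpha/(4\alpha+d)}$ enters the detection problem only through its square. The reason is that the unavoidable error of a suitably corrected residual distribution is a small differential operator applied to the true distribution, and such an operator can hardly create or destroy convexity. Independence of the error and the predictor is necessary for this effect. In the roughest regime our proof also makes an algebraic use of the finite support.

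Section 2 gives the procedure and the results. Section 3 collects lemmas, and Sections 4 and 5 contain the proofs.

## 2 Detection of modes of the error density

### 2.1 Hypotheses

A density has *at most $M$ modes* if the line splits into $2M$ consecutive intervals on which the density is alternately nondecreasing and nonincreasing. Let $F$ be the distribution function of $\xi$, with support in $[-A,A]$. For a bounded function $G$ and points $u_1<u_2<u_3$ put
$$[G]:=\frac{(u_3-u_2)G(u_1)+(u_2-u_1)G(u_3)}{u_3-u_1}-G(u_2).$$
For an interval $J$, let $v_J(G)$ be the supremum of $\max(0,-[G])$ over all triples in $J$. For continuous $G$ this is the largest gap between $G$ and its greatest convex minorant on $J$. Define the *dip*
$$D_M(G):=\tfrac12\inf_{-A=a_0\le\dots\le a_{2M}=A}\ \max_{1\le i\le 2M}v_{[a_{i-1},a_i]}\big((-1)^{i-1}G\big). \tag{2}$$

The Kolmogorov distance from $F$ to the laws with at most $M$ modes lies between $D_M(F)$ and $2D_M(F)$. The first bound holds because $|[G]|\le2\|G\|_\infty$. For the second, replace $F$ on the successive intervals by its convex minorants and concave majorants.

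We test the hypothesis that $f$ has at most $M$ modes against the alternative $D_M(F)\ge\rho$. The *risk* of a test is the sum of its two maximal error probabilities.

### 2.2 Dip oracle

An oracle that observes the errors computes $D_M$ of their empirical distribution function. By the Dvoretzky–Kiefer–Wolfowitz inequality, it attains any prescribed risk at $\rho=Cn^{-1/2}$. The first construction in the proof of Theorem 2 shows that it cannot improve this order.

### 2.3 Assumptions

For $\tau>0$, let $\|g\|_{C^\tau}$ be the sum of the supremum norms of all derivatives of order less than $\tau$ and the Hölder constants, with exponent $\tau-\lceil\tau\rceil+1$, of the highest of them.

**Assumption A** The predictor is uniform on $[0,1]^d$ and independent of $\xi$. For some $\alpha>0$ we have $\|m\|_{C^\alpha}\le L$, $\|\sigma\|_{C^\alpha}\le L$ and $\sigma\ge1/L$.

**Assumption B** The error has mean zero and variance one. Its density vanishes outside $[-A,A]$ and, as a function on the whole line, satisfies $\|f\|_{C^\beta}\le L$ for some $\beta>1$.

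The numbers $\alpha,\beta,A,L$ are known. Both assumptions apply under the null hypothesis as well as under the alternative. Put
$$s:=\frac\alpha d,\qquad r:=\lceil\beta\rceil,\qquad \delta:=\Big(\frac{\ln n}{n}\Big)^{\frac{\alpha}{2\alpha+d}},\qquad w_k:=n^{-\frac{k^2\alpha}{2k\alpha+(k-1)d}}.$$
In particular $w_1=n^{-1/2}$ and $w_2=n^{-4\alpha/(4\alpha+d)}$.

### 2.4 Corrected residual distribution

Split the sample into $r+4$ parts of size $N=\lfloor n/(r+4)\rfloor$. Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree less than $\alpha$ on each dyadic cube of side $2^{-j}$. Let $j_0$ be the least integer with $2^{-\alpha j_0}\le\delta$. Set $\Delta_{j_0}:=\Pi_{j_0}$ and $\Delta_j:=\Pi_j-\Pi_{j-1}$ for $j>j_0$.

If $K$ is one of these operators, with kernel $K(x,x')$, and $Z$ is a function of $(X,Y)$, then any part of the sample gives the statistic
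$$\hat KZ(x):=N^{-1}\sum_lK(x,X_l)Z_l .$$
It is unbiased for $K$ applied to $E(Z\mid X=\cdot)$.

*Residuals.* Using the first part, choose $(\hat m,\hat\sigma)$ satisfying the constraints of Assumption A so that $(\hat m,\hat m^2+\hat\sigma^2)$ is nearest to $(\hat\Pi_{j_0}Y,\hat\Pi_{j_0}Y^2)$ in the supremum norm. For a new observation put
$$R:=\frac{Y-\hat m(X)}{\hat\sigma(X)},\qquad V(x):=E(R\mid X=x),\qquad Q(x):=E(R^2-1\mid X=x).$$
Write $\theta=(V,Q)$, let $\nu$ be the law of $\theta(X)$, and let $g_\theta(u):=(u-V)/(1+Q-V^2)^{1/2}$. By independence, the distribution function of $R$ is
$$H=TF,\qquad\text{where}\quad TG(u):=\int G(g_\theta(u))\,d\nu(\theta). \tag{3}$$
Let $\hat H$ be the empirical distribution function of the residuals in the second part.

*Moments of $\nu$.* Let $P=\ell_1\cdots\ell_k$ be a monomial with $\ell_i\in\{V,Q\}$ and $1\le k\le r$. Let $Z_i\in\{R,R^2-1\}$ be the corresponding responses. We estimate $\mu(P):=\int P\,d\nu$ from the next $r$ parts. For $k=1$, $\hat\mu(P)$ is a sample mean. For $k\ge2$,
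$$\hat\mu(P):=\sum_{\mathbf j\in\mathcal J_k}\int\prod_{i=1}^k\hat\Delta_{j_i}Z_i(x)\,dx, \tag{4}$$
where the $i$th factor uses the $i$th of these parts. Here $|\mathbf j|:=\sum_ij_i$, the real number $j_*$ solves $2^{-k\alpha j_*}=w_k$, and $\mathcal J_k$ is the finite set
$$\mathcal J_k:=\big\{\mathbf j:\ \min_i j_i\ge j_0,\ \ |\mathbf j|-kj_*\le\max_ij_i-|\mathbf j|/k\big\}.$$
Truncated multiresolution expansions of polynomial functionals go back to Kerkyacharian and Picard (1996) and Robins et al. (2008). When $s<1/12$ and $\beta>6$, the estimates of the four cubic moments are replaced by those of Lemma 3, which use the last two parts.

*Correction.* Let $\hat\nu$ be the unique signed measure on the points $\delta(i,l)$, with integers $i,l\ge0$ and $i+l\le r$, that has total mass one and moments $\hat\mu(P)$. Define $\hat T$ by (3) with $\hat\nu$ in place of $\nu$, and put
$$\hat F:=\sum_{j=0}^r(I-\hat T)^j\hat H. \tag{5}$$
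This truncated Neumann series is the familiar iterated bias correction (Hall and Martin, 1988).

### 2.5 Assertions

Put
$$\rho_n:=n^{-1/2}+n^{-\frac{8\alpha}{4\alpha+d}}+\Big(\frac{\ln n}n\Big)^{\frac{(\beta+1)\alpha}{2\alpha+d}},\qquad 
\rho_n^*:=n^{-1/2}+n^{-\frac{8\alpha}{4\alpha+d}}+\frac{n^{-\frac{(\beta+1)\alpha}{2\alpha+d}}}{(\ln n)^{4\beta+16}}.$$

**Theorem 1** *For any $\eta,\gamma\in(0,1)$ there are $C^*$ and $n_0$ with the following property. If $n\ge n_0$ and Assumptions A and B hold, then with probability at least $1-\gamma$*
$$|D_M(\hat F)-D_M(F)|\le\eta D_M(F)+C^*\rho_n\qquad\text{for all }M\ge1. \tag{6}$$

Take $\eta=1/2$ and put $\hat M:=\inf\{M:D_M(\hat F)\le C^*\rho_n\}$. On the event (6), $\hat M$ does not exceed the number of modes of $f$, and $\hat M>M$ whenever $D_M(F)>4C^*\rho_n$. Thus $\hat M$ is a lower confidence bound for the number of modes. The test that rejects when $\hat M>M$ has risk at most $2\gamma$ at separation $5C^*\rho_n$.

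**Theorem 2** *Fix $M\ge1$ and $\gamma\in(0,1)$, and let $A$ and $L$ be sufficiently large. There is $c>0$ such that, under Assumptions A and B and for all large $n$, every test has risk at least $1-\gamma$ at separation $c\rho_n^*$.*

The last result shows that the gain over estimation is real and that it is due to independence.

**Theorem 3** *Let $M,\gamma,A,L$ be as in Theorem 2. There is $c>0$ such that the following holds for all large $n$.*

(a) *If $\alpha<d/4$, then for any estimator $\tilde F$ there is a model satisfying Assumptions A and B in which $\|\tilde F-F\|_\infty\ge cn^{-4\alpha/(4\alpha+d)}$ with probability at least $1/4$.*

(b) *Replace independence by the requirement that the conditional error density $\psi(\cdot\mid x)$ satisfies Assumption B for every $x$, and that $\|\partial_u^k\psi(u\mid\cdot)\|_{C^\alpha}\le L$ for all $u$ and $0\le k\le r$. Then every test about the modes of the marginal error density has risk at least $1-\gamma$ at separation $cn^{-4\alpha/(4\alpha+d)}$.*

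Several comments are in order. First, the minimax exponent is
$$\min\Big\{\frac12,\ \frac{8\alpha}{4\alpha+d},\ \frac{(\beta+1)\alpha}{2\alpha+d}\Big\}$$
for all $\alpha>0$, $\beta>1$ and $d\ge1$. If $\beta\ge7$, the last term is negligible and the two bounds agree up to a constant.

Second, the oracle rate is attained if $\alpha>d/(2\beta)$ and $\alpha\ge d/12$. It is missed by a power of $n$ if $\alpha<d/(2\min(\beta,6))$. When $\alpha=d/(2\beta)$ and $\beta\le6$, our bounds leave a logarithmic factor undecided.

Third, the results concern rates. We do not optimize $C^*$, adapt to unknown smoothness, or treat an unknown design density.

### 2.6 Examples

With one predictor and $\beta=2$, modes are detected at the oracle rate as soon as $m$ and $\sigma$ have Hölder exponent above $1/4$. With Lipschitz $m$ and $\sigma$ and $\beta>6$, the oracle rate is attainable exactly when there are at most twelve predictors. By Theorem 3(a), estimation of $F$ at that rate already fails with five.

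A density with a shoulder illustrates the middle term of $\rho_n$. The unresolved part of $m$ can act as additional noise whose variance $\varepsilon^2$ is of order $w_2$. This moves $F$ by order $\varepsilon^2$. If $f'(u)=\varepsilon^2/2-u^2$ near zero, the noise also erases a mode. That mode has width of order $\varepsilon$ and height of order $\varepsilon^3$, so its dip is only of order $\varepsilon^4$. Lemma 4 shows that no smooth density is more vulnerable.

## 3 Several technical results

Below, $C$ and $c$ are positive constants and $n$ is large. All $O(\cdot)$ and $O_p(\cdot)$ bounds are uniform over Assumptions A and B.

**Remark 1** Write $w_k=n^{-x_k}$ and $a=2s+1$. Then
$$x_k=\frac{sk^2}{ak-1},\qquad x_{k+1}-x_k=\frac sa\Big(1-\frac1{(ak-1)(ak+a-1)}\Big).$$
Consequently
$$w_k\le\delta^k\ \text{ and }\ \delta w_k\le w_{k+1}\quad(k\ge1),\qquad w_{k+1}\le w_k\quad(k\ge2). \tag{7}$$
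Clearing denominators also gives
$$w_k^{(k+2)/k}\le w_2^2\iff(k-2)(k-4+4ks)\ge0. \tag{8}$$
Among $k\ge2$, this fails only when $k=3$ and $s<1/12$. That is why the cubic moments need separate treatment.

**Lemma 1** *With probability $1-O(n^{-1})$,*
$$\|\theta\|_\infty\le C\delta,\qquad\|\theta\|_{C^\alpha}\le C. \tag{9}$$
*For a monomial $P$ of degree $k\le r$, the sample mean ($k=1$) or the estimate (4) satisfies $\hat\mu(P)-\mu(P)=O_p(w_k)$.*

**Lemma 2** *Suppose that (9) holds and that the estimated moments of degree $k\le r$ have errors $O(e_k)$, where $e_k\le\delta^k$ and $\delta e_k\le e_{k+1}$. Then, uniformly on $[-A,A]$,*
$$\hat F=F+\sum_{k=1}^rc_kF^{(k)}+O\big(\|\hat H-H\|_\infty+\delta^{\beta+1}\big). \tag{10}$$
*Here $c_k$ is a polynomial of degree at most $k$ with coefficients $O(\max_{k\le l\le r}e_l)$.*

**Lemma 3** *If $s<1/12$ and $\beta>6$, the cubic moments of $\nu$ can be estimated with error $O_p(w_*)$, where $w_*:=w_2^{6/5}$. Moreover $\delta w_2\le w_*\le w_3$.*

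The next lemma explains why detection is easier than estimation.

**Lemma 4** *Let $c_k$ be polynomials of degree at most $k$ with coefficients $O(\varepsilon_k^k)$, and let $G:=F+\sum_{k=1}^rc_kF^{(k)}$. For every $\eta\in(0,1)$, all sufficiently small $\varepsilon_k>0$, every closed interval $J\subset[-A,A]$ and either sign,*
$$|v_J(\pm G)-v_J(\pm F)|\le\eta\,v_J(\pm F)+C_\eta\sum_{k=1}^r\varepsilon_k^{\min(k+2,\beta+1)}. \tag{11}$$

Call a compactly supported density $p$ *regular* if $\|(\sqrt p)^{(k)}\|_2\le(Ck^2)^k$ for all $k\ge1$. The standard example is the Gevrey bump $\kappa(z)\propto\exp\{-1/(1-z^2)\}$ on $(-1,1)$.

**Lemma 5** *Let $p$ be a product of any number of regular univariate densities with a common constant. For any vector $v$ and integer $K\ge1$, the derivative along $v$ satisfies $\|\partial_v^Kp\|_1\le(CK^3|v|)^K$, where $|v|$ is the Euclidean norm.*

**Remark 2** We bound the dip from below as follows. Take intervals $I_1<J_1<I_2<\dots<J_M<I_{M+1}$. Suppose that for every neighbouring pair $I,J$ in this list, the average of $f$ over $I$ exceeds its average over $J$ by more than $2\rho(|I|^{-1}+|J|^{-1})$. Any density within Kolmogorov distance $\rho$ then has $M+1$ peaks separated by lower values, so it has more than $M$ modes. Hence $D_M(F)\ge\rho/2$.

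In particular, suppose that $M$ fixed modes are supplemented by a small trough of depth $t$ and width $h$, with flanks at least as wide. The dip is then at least $cth$.

## 4 Proof of Theorems 1–3

*Proof of Theorem 1* We have $\|\hat H-H\|_\infty=O_p(n^{-1/2})$. Work on an event of probability at least $1-\gamma$ on which this bound and those of Lemmas 1 and 3 hold with fixed constants.

Put $e_k=w_k$, except that $e_3=w_*$ when $s<1/12$ and $\beta>6$. By (7) and Lemma 3, Lemma 2 applies. Its polynomials satisfy the condition of Lemma 4 with
$$\varepsilon_1=w_1+w_2,\qquad\varepsilon_k=e_k^{1/k}\quad(k\ge2).$$
Every $\varepsilon_k$ is $O(\delta)$, so $\varepsilon_k^{\beta+1}=O(\rho_n)$. Also $\varepsilon_1^3=O(w_1+w_2^2)=O(\rho_n)$.

For $k\ge2$, (8) gives $\varepsilon_k^{k+2}\le w_2^2$ unless $k=3$ and $s<1/12$. In that case, if $\beta>6$, then $\varepsilon_3^5=w_*^{5/3}=w_2^2$. If $\beta\le6$, then
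$$\varepsilon_3^5=n^{-15s/(6s+2)}\le n^{-7s/(2s+1)}\le\delta^{\beta+1}.$$

Thus (10) and (11) give $|v_J(\pm\hat F)-v_J(\pm F)|\le\eta v_J(\pm F)+C\rho_n$ for all $J$ at once. Substituting this in (2) proves (6). □

*Proof of Theorem 2* Fix a regular density $f_*$ with exactly $M$ modes and the following properties.

- It is constant near each turning point, and one of its modes is a plateau around zero.
- It has a shoulder: $f_*(u_0)>0$ and $f_*'(u)=-c_*(u-u_0)^2$ on a neighbourhood $U$ of some point $u_0$, with $c_*>0$.

Such a density is obtained by gluing pieces of its square root with cutoff functions built from $\kappa$.

We use models $Y=m(X)+e$ in which the density of $e$ is close to $f_*$. Moving the mean of $e$ into $m$ and its standard deviation into a constant $\sigma$ puts them in the form (1). This changes neither the number of modes nor the Kolmogorov distance to the laws with at most $M$ modes. Assumptions A and B will hold when $A$ and $L$ are large.

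It suffices to treat the three terms of $\rho_n^*$ separately. For each we construct null and alternative mixtures at total variation distance at most $\gamma$. Throughout, $c_0$ is a small constant.

*The first term.* Take $m=0$ and compare $f_*$ with $f_*+c_0n^{-1/2}\chi$. Here $\chi\ne0$ is smooth, has integral zero and is supported inside the plateau around zero. The second density has dip at least $cn^{-1/2}$ by Remark 2. The $\chi^2$ divergence of the two samples is at most $\exp(Cc_0^2)-1$.

*The second term.* We may assume that $\alpha<d/4$, since otherwise the first term is larger. The prior follows the variance lower bound of Shen et al. (2020). Put $b=n^{-2/(4\alpha+d)}$ and $\varepsilon=c_0b^\alpha$, and fix $K\ge2$ with $n\varepsilon^{K+1}\to0$. Let $\omega_j$, $j\in\mathbb Z^d$, be bounded iid variables with the first $K$ moments of $N(0,1)$. Take a smooth compactly supported $\phi$ with $\sum_j\phi^2(\cdot-j)=1$, and set
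$$m_\omega(x):=\varepsilon\sum_j\omega_j\phi(x/b-j). \tag{12}$$
Then $\|m_\omega\|_{C^\alpha}\le Cc_0$.

Choose a smooth $\chi$, compactly supported in $U$, with $\int\chi=0$, $\chi'\le1$, and $\chi'=1$ near $u_0$. Put $f_1:=f_*+c_*\varepsilon^2\chi/2$, and let $f_0$ be the convolution of $f_1$ with the law of $\varepsilon\omega_0$.

Near $u_0$ we have $f_1'=c_*\{\varepsilon^2/2-(u-u_0)^2\}$. By Remark 2, $f_1$ has dip at least $c\varepsilon^4$, which is of order $w_2^2$. Wherever $\chi$ contributes to $f_0'$,
$$f_0'(u)\le-c_*\{(u-u_0)^2+\varepsilon^2\}+c_*\varepsilon^2/2<0.$$
Elsewhere the convolution preserves the monotonicity pattern of $f_*$, because of the plateaus. So $f_0$ has $M$ modes. We compare the null model $(0,f_0)$ with the mixture of the models $(m_\omega,f_1)$.

Link two design points if some $\phi(\cdot/b-j)$ is nonzero at both. The probability of a connected component with more than $q$ points is at most $C_qn(nb^d)^q$. Since $nb^d$ is a negative power of $n$, this tends to zero for a fixed large $q$. Given the design, the responses in different components are independent under both laws.

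At an isolated point, $m_\omega(X_i)$ and $\varepsilon\omega_0$ share $K$ moments. By Taylor's formula, the $L_1$ distance of the two response densities is $O(\varepsilon^{K+1})$, and hence so is their squared Hellinger distance.

For a component of size at most $q$, put $\Psi(y):=\prod_i\sqrt{f_1(y_i)}$. Under either law its density is $E\Psi^2(y-Z)$ for a centred random vector $Z$ with $|Z|\le C\varepsilon$. Since $\Psi\ge0$ has a bounded Hessian, $|\nabla\Psi|^2\le C\Psi$. Taylor's formula gives
$$E\Psi(y-Z)\ge\Psi-C\varepsilon^2,\qquad E\Psi^2(y-Z)\le(\Psi+C\varepsilon^2)^2+C\varepsilon^2|\nabla\Psi|^2\le(\Psi+C'\varepsilon^2)^2.$$
So both root densities are within $C\varepsilon^2$ of $\Psi$, and they have bounded support. Their squared Hellinger distance is therefore $O(\varepsilon^4)$.

The expected number of points that are not isolated is $O(n^2b^d)$. Summing over components, the total variation distance is at most $C(n^2b^d\varepsilon^4)^{1/2}+o(1)=Cc_0^2+o(1)$.

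*The third term.* Here we hide the phase of a short wave. Loss of phase under unknown shifts is also the difficulty in multi-reference alignment (Bandeira et al., 2020). In our problem the shifts must in addition form a smooth function.

Put
$$b=n^{-1/(2\alpha+d)},\qquad\varepsilon=c_0b^\alpha,\qquad\lambda=(\ln n)^4,\qquad p=(\varepsilon/\lambda)^{\beta+1}.$$
With normalizing constants $N_\pm$, define
$$g_\pm(z):=\frac{\kappa(z)(1\pm4\lambda^{-2}\cos\lambda z)}{N_\pm},\qquad f_\pm(u):=(1-p)f_*(u)+\frac p\varepsilon\, g_\pm\Big(\frac u\varepsilon\Big).$$
The $C^\beta$ norms of $f_\pm$ are bounded.

The function $g_+$ is even, and $-\sin y\le y/\pi$ for $y\ge0$. Hence on $(0,1)$
$$(\ln g_+)'(z)\le-2z+\frac{4z}{\pi(1-4\lambda^{-2})}<0,$$
so $f_+$ has $M$ modes. For $|y|\le2$, the value $g_-(y/\lambda)$ is proportional to $1-\lambda^{-2}(y^2+4\cos y)+O(\lambda^{-4})$, which has a trough at zero. By Remark 2, the dip of $f_-$ is at least $cp\lambda^{-3}$. This is the order of the third term of $\rho_n^*$.

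Under both hypotheses use the prior (12), now with $\phi\ge0$, $\sum_j\phi(\cdot-j)=1$, and $\omega_j$ having density $\kappa$. Call an observation *marked* if its error comes from the second component of $f_\pm$. Reveal the marks, which can only increase the total variation distance. The design and the marks have the same law under both hypotheses.

Link the marked points by the same rule as before. Since $\beta>1$, the quantity $npb^d=O(\varepsilon^{\beta-1})$ is at most a negative power of $n$. So, with probability tending to one, all marked components have at most $q$ points for a fixed $q$, and each grid cube of side $b$ contains at most $2nb^d$ design points. Condition on such a design and such marks.

Change $g_+$ to $g_-$ in one component $B$ at a time. Apart from the constants $N_\pm$, this changes the joint density of the responses by
$$\int\Big\{\prod_{i\in B}(1+4\lambda^{-2}\cos\lambda z_i)-\prod_{i\in B}(1-4\lambda^{-2}\cos\lambda z_i)\Big\}\,\Omega(\omega,y)\,d\omega. \tag{13}$$
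Here $z_i=(y_i-m_\omega(X_i))/\varepsilon$. The function $\Omega$ is the product of the prior density, the factors $\kappa(z_i)/\varepsilon$ for $i\in B$, and the densities of all other responses.

The braces in (13) are a sum of at most $3^q$ bounded multiples of $\exp(\mathrm i\lambda\sum_{i\in B}\tau_iz_i)$, with $\tau_i\in\{-1,0,1\}$. In each term $\sum_i\tau_i$ is odd, and therefore nonzero.

Let $\partial$ be the derivative in the direction that adds a common $t$ to every $\omega_j$ whose function $\phi(\cdot/b-j)$ is nonzero at a point of $B$. This shift has three effects.

- It subtracts $t$ from each $z_i$ with $i\in B$.
- It leaves all other marked observations unchanged.
- It moves the errors of $O(nb^d)$ unmarked observations by at most $\varepsilon|t|$ each.

Integrating by parts $K$ times bounds the $L_1$ norm of (13) by $C\lambda^{-K}\|\partial^K\Omega\|_1$.

Now use as coordinates $\omega$, the unmarked errors and the marked $z_i$. Then $\Omega$ becomes a product density, and all the factors that move are regular. The shift vector has squared length $O(1+nb^d\varepsilon^2)=O(1)$. By Lemma 5 with $K=\lceil\ln n\rceil$, the $L_1$ norm of (13) is at most
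$$C(CK^3/\lambda)^K=o(n^{-2}).$$
The same integration by parts in one variable gives $N_\pm=1+o(n^{-2})$. There are at most $n$ components, so the total variation distance tends to zero. □

*Proof of Theorem 3* (a) Take $f_0$ and $f_1$ from the second construction above, with total variation distance at most $1/2$. Let $F_1$, $\mu_1$ and $\sigma_1^2$ be the distribution function, mean and variance of $f_1$, and put $u=\mu_1+\sigma_1z$. At the point $z$, the two standardized distribution functions equal $F_1(u)$ and
$$F_1(u)+\tfrac12\varepsilon^2\{f_1'(u)+(u-\mu_1)f_1(u)/\sigma_1^2\}+o(\varepsilon^2).$$
At some point of the plateau around zero they differ by at least $c\varepsilon^2$, which is of order $w_2$. Le Cam's two-point argument proves (a).

(b) Standardize $f_*$. Choose a smooth $\chi$, supported inside a modal plateau, with $\int\chi=\int y^2\chi=0$ and $\int y\chi=1$. Put $b=1/\lceil n^{2/(4\alpha+d)}\rceil$ and $\varepsilon=c_0b^\alpha$. Define $\zeta$ by the right side of (12), where the $\omega_j$ are random signs and $\phi$ is supported in $(0,1)^d$ with $\int\phi=0$ and $\int\phi^2=1$.

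Compare the conditional response densities $f_*(y)$ and $f_*(y)+\zeta(x)\chi(y)$. The second has $m=\zeta$ and $\sigma^2=1-\zeta^2$. Its conditional error density is a smooth function of $(u,\zeta(x))$, so it satisfies the stated requirements.

If $h_*$ is the height of the plateau, then on compact subintervals of its interior
$$\psi(u\mid x)=\sigma\{h_*+\zeta\chi(\zeta+\sigma u)\}=h_*+\zeta\chi(u)+\zeta^2\{\chi'(u)-h_*/2\}+O(\varepsilon^3).$$
The marginal density there is $h_*+\varepsilon^2(\chi'-h_*/2)+O(\varepsilon^3)$. By Remark 2 its dip is at least $c\varepsilon^2$.

Let $\zeta'$ be an independent copy of $\zeta$. The usual second moment calculation (Ingster and Suslina, 2003) shows that one plus the $\chi^2$ divergence of the mixture from the null equals
$$E\Big(1+\int\frac{\chi^2}{h_*}\,dy\int\zeta\zeta'\,dx\Big)^n\le\{\cosh(Cn\varepsilon^2b^d)\}^{b^{-d}}\le\exp(Cc_0^4).$$
Taking $c_0$ small proves (b). □

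## 5 Proof of Lemmas 1–5

*Proof of Lemma 1* We use the standard bound $\|g-\Pi_jg\|_\infty\le C2^{-\alpha j}\|g\|_{C^\alpha}$. Since $Y$ is bounded, Bernstein's inequality applies to each of the $O(2^{dj_0})$ coefficients of $\hat\Pi_{j_0}Y$ and $\hat\Pi_{j_0}Y^2$. With probability $1-O(n^{-1})$, these statistics are uniformly within $C\delta$ of $m$ and $m^2+\sigma^2$.

The true pair competes in the definition of $(\hat m,\hat\sigma)$, so $\hat m$ and $\hat\sigma$ also have errors $O(\delta)$. Because
$$V=(m-\hat m)/\hat\sigma,\qquad Q=\sigma^2/\hat\sigma^2+V^2-1,$$
this proves (9).

Condition on the first part of the sample and on (9). Then $\|\Delta_j\ell_i\|_\infty\le C2^{-\alpha j}$ for all $j\ge j_0$. The case $k=1$ is immediate, so let $k\ge2$.

Put $\zeta_i:=\hat\Delta_{j_i}Z_i-\Delta_{j_i}\ell_i$. For a nonempty set $B$ of indices and a bounded function $g$,
$$E\Big(\int g\prod_{i\in B}\zeta_i\,dx\Big)^2\le C\|g\|_\infty^2\,n^{-|B|}\,2^{d(\sum_Bj_i-\max_Bj_i)}. \tag{14}$$
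To see this, note that the left side is the integral of $g(x)g(x')$ against the product of the covariance kernels of the $\zeta_i$. In the positive semidefinite order, the $i$th kernel is dominated by
$$N^{-1}E\{Z_i^2\Delta_{j_i}(x,X)\Delta_{j_i}(x',X)\}.$$
This kernel is $O(2^{dj_i}/n)$ and vanishes unless $|x-x'|\le C2^{-j_i}$. Pointwise products preserve the order by Schur's theorem, and (14) follows.

For $\mathbf j$ with all $j_i\ge j_0$, put
$$a:=|\mathbf j|-kj_*,\qquad a':=\max_ij_i-|\mathbf j|/k,\qquad z:=|a|+a'.$$
Then $z\ge c\max_i|j_i-j_*|$. Hence $\sum_{\mathbf j}2^{-c'z}$ is bounded for every fixed $c'>0$.

*Bias.* The moment $\mu(P)$ is the sum over all $\mathbf j$ of $\int\prod_i\Delta_{j_i}\ell_i$, and each term is $O(w_k2^{-\alpha a})$. Outside $\mathcal J_k$ we have $a>a'$, so $a\ge z/2$. The bias is therefore $O(w_k)$.

*Variance.* Put $\Lambda:=\max(1,n2^{-(2\alpha+d)\min_ij_i})$. Expand the $\mathbf j$th term of (4) over the sets $B$ of centred factors. By (14), a nonempty $B$ contributes to its variance at most
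$$Cn^{-k}2^{d(|\mathbf j|-\max_ij_i)}\times2^{d(\max_ij_i-\max_Bj_i)}\prod_{i\notin B}n2^{-(2\alpha+d)j_i}.$$
The expression after the multiplication sign is at most $\Lambda^k$. Indeed, each factor of the product is at most $\Lambda$. If the largest $j_i$ is not attained in $B$, its factor together with the leading power of two is at most $n2^{-(2\alpha+d)\max_Bj_i}\le\Lambda$.

Always $\Lambda\le C\ln n$, and $\Lambda>1$ implies $j_*-\min_ij_i\ge c\ln n$. Thus $\Lambda\le C(1+z)$. On $\mathcal J_k$, where $a\le a'$,
$$n^{-k}2^{d(|\mathbf j|-\max_ij_i)}=w_k^2\,2^{d\{(1-1/k)a-a'\}}\le w_k^2\,2^{-dz/(2k)}.$$
So the standard deviations of the terms of (4) sum to $O(w_k)$. Chebyshev's inequality completes the proof. □

*Proof of Lemma 2* The moments of $\hat\nu$ of degree $k$ are $O(\delta^k)$. Rescaling its grid by $\delta$ shows that $\hat\nu$ has bounded total variation. Hence $\hat S:=\sum_{j\le r}(I-\hat T)^j$ is bounded in the supremum norm, and
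$$\hat F=F-(I-\hat T)^{r+1}F+\hat S(T-\hat T)F+\hat S(\hat H-H). \tag{15}$$

For $j\le r$, the composition $g_{\theta_0}\circ\dots\circ g_{\theta_j}(u)$ equals $u+a_0+a_1u$, where $a_0$ and $a_1$ are smooth functions of $(\theta_0,\dots,\theta_j)$ that vanish at zero. Expand $F(u+a_0+a_1u)$ in these variables to total degree $r$. For $|u|\le A$ and $|\theta_i|\le C\delta$, the remainder is $O(\delta^{\beta+1})$. A monomial of degree $l\ge1$ has a coefficient of the form $\sum_{k=1}^lp_k(u)F^{(k)}(u)$, with fixed polynomials $p_k$ of degree at most $k$.

Take $j=r$. Then $(I-\hat T)^{r+1}F(u)$ is the $\hat\nu^{\otimes(r+1)}$-integral of the alternating sum obtained by setting subsets of $\theta_0,\dots,\theta_r$ to zero. A monomial of degree at most $r$ omits one of these variables, so it cancels. The second term of (15) is therefore $O(\delta^{\beta+1})$.

The third term of (15) is a fixed linear combination of the functions $\hat T^j(T-\hat T)F$ with $j\le r$. Each is the integral of the same expansion against
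$$d(\nu-\hat\nu)(\theta_0)\,d\hat\nu(\theta_1)\cdots d\hat\nu(\theta_j).$$
Monomials free of $\theta_0$ integrate to zero. A monomial of total degree $l$ and of degree $i\ge1$ in $\theta_0$ integrates to $O(e_i\delta^{l-i})=O(e_l)$. Collecting the coefficients of $F^{(k)}$ gives (10). □

*Proof of Lemma 3* Here $w_*=n^{-24s/(5(4s+1))}$. Comparing exponents for $s<1/12$ gives
$$\delta\le n^{-4s/5},\qquad\max(n^{-1/2},\ \delta w_2,\ \delta^5,\ w_4)\le w_*\le w_3. \tag{16}$$

For a law $F$ satisfying Assumption B, put
$$\Phi_{i,F}(\theta):=\int\{V+(1+Q-V^2)^{1/2}u\}^i\,dF(u).$$
Under the true law, $E(R^i\mid X)=\Phi_{i,F}(\theta(X))$. Let $B_{i,F}$ be the quadratic part of the Taylor expansion of $\Phi_{i,F}$ at zero.

*Step 1: the forms $VB_{i,F}$ and $QB_{i,F}$ span all cubic forms.* Put $W=Q/2$ and $\Gamma(u):=\int_u^\infty yf(y)\,dy$. The function $\Gamma$ is positive in the interior of the convex hull of the support and zero elsewhere, and $\Gamma'=-uf$. We have
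$$(1+Q-V^2)^{1/2}=1+W-(V^2+W^2)/2+O(|\theta|^3).$$
An integration by parts therefore gives
$$2B_{i,F}=\int(u^i)''\,\{f(u)(V+uW)^2-\Gamma(u)(V^2+W^2)\}\,du.$$

Suppose that a nonzero linear functional $\mathcal L$ on cubic forms annihilates $\ell B_{i,F}$ for all $i$ and all linear forms $\ell$. By the Weierstrass theorem,
$$f(u)\,\mathcal L\{\ell\,(V+uW)^2\}=\Gamma(u)\,\mathcal L\{\ell\,(V^2+W^2)\}\qquad\text{for all }u\text{ and }\ell. \tag{17}$$
Choose $\ell_0\ne0$ with $\mathcal L\{\ell_0(V^2+W^2)\}=0$. The forms $(V+uW)^2$ with $f(u)>0$ span all quadratic forms. So $\mathcal L$ annihilates every cubic form divisible by $\ell_0$. It is therefore a multiple of evaluation at a unit vector $(V_0,W_0)$ at which $\ell_0$ vanishes.

Now (17) gives $(V_0+uW_0)^2f(u)=\Gamma(u)$. At one of the two extreme points of the support, $V_0+uW_0\ne0$. Near that point $\Gamma$ solves the nonsingular linear equation
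$$\Gamma'=-u\,\Gamma/(V_0+uW_0)^2,$$
and at the point itself $\Gamma=0$. Hence $\Gamma$ vanishes in a neighbourhood of it, which is a contradiction.

The class in Assumption B is compact in the supremum norm, and $B_{i,F}$ is continuous in $f$. A finite subcover of the set of pairs $(f,\mathcal L)$ with $\|\mathcal L\|=1$ yields $i_0$ and $c>0$ such that, throughout the class,
$$\max_{i\le i_0,\ \ell\in\{V,Q\}}|\mathcal L(\ell B_{i,F})|\ge c\|\mathcal L\|. \tag{18}$$

*Step 2: estimation from pairs.* Compute (5) with the moment estimates of Lemma 1. By Lemma 2, its error on $[-A,A]$ is $O_p(w_1+w_2+\delta^{\beta+1})=O_p(w_2)$. Let $\tilde F$ be a distribution function satisfying Assumption B that is nearest to it. Then $\|\tilde F-F\|_\infty=O_p(w_2)$. Condition on the data used so far.

Let $A_i$ be the affine part of $\Phi_{i,\tilde F}$, and put
$$\Psi_i:=\Phi_{i,\tilde F}-A_i,\qquad Z:=R^i-A_i(R,R^2-1).$$
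Then $E(Z\mid X)=\Psi_i(\theta(X))+O(\|\tilde F-F\|_\infty)$.

We can write $\Psi_i=V\Psi_{i1}+Q\Psi_{i2}$ with smooth functions $\Psi_{i1},\Psi_{i2}$ that vanish at zero. The standard product inequality
$$\|gh\|_{C^\alpha}\le C(\|g\|_\infty\|h\|_{C^\alpha}+\|h\|_\infty\|g\|_{C^\alpha})$$
and (9) then give $\|\Psi_i\circ\theta\|_{C^\alpha}\le C\delta$.

Let $Z'$ be the response corresponding to $\ell\in\{V,Q\}$. Choose $j$ with $2^{dj/2}\asymp nw_*$. Form the statistic $\int\hat\Pi_jZ\cdot\hat\Pi_jZ'\,dx$, using one of the last two parts of the sample for each factor. By the argument for (14), its standard deviation is
$$O(n^{-1/2}+2^{dj/2}/n)=O(w_*).$$
Since $\Pi_j$ is an orthogonal projection, its mean is
$$\int\ell\Psi_i\,d\nu-\int(I-\Pi_j)(\Psi_i\circ\theta)\cdot(I-\Pi_j)\ell\,dx+O_p(\delta w_2).$$
By (16), the middle term is of order at most
$$\delta2^{-2\alpha j}\le Cn^{-4s/5}(nw_*)^{-4s}=Cw_*.$$

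Finally, $\int\ell\Psi_i\,d\nu$ equals $\int\ell B_{i,\tilde F}\,d\nu$, plus a known combination of fourth moments, plus $O(\delta^5)$. Lemma 1 estimates the fourth moments with error $O_p(w_4)$. By (16), we obtain estimates of all the integrals $\int\ell B_{i,\tilde F}\,d\nu$, $i\le i_0$, with error $O_p(w_*)$.

Solve this linear system for the four cubic moments by least squares. Inequality (18), applied to $\tilde F$, shows that the solution has error $O_p(w_*)$. □

*Proof of Lemma 4* We treat the plus sign; the other case is identical. Put $v:=v_J(F)$ and let $F_c$ be the greatest convex minorant of $F$ on $J$. Then $0\le F-F_c\le v$ on $J$.

Fix a triple in $J$. Let $t\ge0$ be the tent function on $[u_1,u_3]$ with its kink at $u_2$, normalized so that $[g]=\int g\,t''$ in the distributional sense. It is 1-Lipschitz, and $[F_c]=\int t\,F_c''$, where $F_c''$ is a nonnegative measure.

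For $0<h\le1$, put $\kappa_h(u):=2\kappa(2u/h)/h$ and
$$t_h:=(t\,1_{[u_1+h,\,u_3-h]})*\kappa_h,$$
which is zero if the interval is empty. For each fixed $i\ge0$,
$$|t_h^{(i)}|\le Ch^{-i}t,\qquad\|t_h^{(i+2)}\|_1\le Ch^{-i},\qquad\|t-t_h\|_1\le Ch^2. \tag{19}$$
The first bound holds because concavity gives $t(u')\le2t(u)$ whenever $u\in[u_1+h/2,u_3-h/2]$ and $|u'-u|\le h/2$. The second holds because the derivative of the truncated tent is a function of uniformly bounded variation plus two atoms of size at most $h$. The third holds because $t_h=t$ except within $2h$ of the three points, where the difference is $O(h)$.

By (19), the functional $g\mapsto[g]-\int t_h''g$ is bounded both by $C\|g\|_\infty$ and by $Ch^2\|g''\|_\infty$. Splitting $g$ into $g*\kappa_h$ and the rest, it is bounded by $Ch^\tau\|g\|_{C^\tau}$ for $0<\tau\le2$.

Apply this with $g=c_kF^{(k)}$, $\tau=\min(2,\beta+1-k)$ and $h=B\varepsilon_k$, where $B$ is a large constant. We get
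$$[c_kF^{(k)}]=\int t_h''c_kF^{(k)}+O\big(B^2\varepsilon_k^{\min(k+2,\beta+1)}\big). \tag{20}$$

Define $q:=(t_h''c_k)^{(k-2)}$ for $k\ge2$, and $q:=t_h'c_1-t_hc_1'$ for $k=1$. Since $c_1$ is affine, in both cases the integral in (20) equals $(-1)^k\int q''F$. By (19),
$$|q|\le CB^{-1}t,\qquad\|q''\|_1\le CB^{-1}.$$
Therefore
$$\Big|\int q''F\Big|\le\int|q|\,F_c''+v\|q''\|_1\le CB^{-1}([F_c]+v)\le CB^{-1}([F]+2v).$$

Sum over $k$ and take $B$ large. Writing $\varrho$ for the last term of (11), we obtain for every triple
$$|[G]-[F]|\le\eta([F]+2v)+\varrho.$$
Since $[F]\ge-v$, this gives $[G]\ge-(1+\eta)v-\varrho$. If $v>0$, triples with $[F]\to-v$ give $v_J(G)\ge(1-\eta)v-\varrho$. If $v=0$, that bound is trivial. This proves (11). □

*Proof of Lemma 5* Let $p_i$ be the factors of $p$. Let $U_i$ be independent variables whose densities are the squared moduli of the unitary Fourier transforms of $\sqrt{p_i}$. They are symmetric, and $(EU_i^{2k})^{1/(2k)}\le Ck^2$. Plancherel's identity, followed by the Khintchine and Minkowski inequalities, gives
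$$\|\partial_v^k\sqrt p\|_2=\Big\{E\Big(\sum_iv_iU_i\Big)^{2k}\Big\}^{1/2}\le(Ck^{5/2}|v|)^k.$$
Applying Leibniz's rule to $p=\sqrt p\,\sqrt p$ and then the Cauchy–Schwarz inequality completes the proof. □
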